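# The efficiency bound of conditional U-statistics regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** Conditional U-statistics regression gives a parametric form to $\mathbb E[g(X_1,\dots,X_k)\mid Z_1,\dots,Z_k]$ and leaves the law of $X$ given $Z$ otherwise free. For $k=1$, the best asymptotic variance was found by Chamberlain. We determine it for every $k$, for a class of kernels $g$ that includes those of Mann–Whitney, Kendall and Spearman. One explicit estimator attains it, with no smoothness assumption on the distribution of the data. The lower bound rests on a construction of exact submodels that replaces the implicit function theorem. Some condition on the kernel is needed: for Gini's mean difference, all estimating equations based on the kernel can be beaten by an arbitrarily large factor. As an application, we show that pairwise comparisons in a probabilistic index model can deliver full parametric efficiency, and even convergence faster than $n^{-1/2}$.

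## 1. Introduction

Consider a pair $(X,Z)$ with law $P$, where $X$ belongs to a standard Borel space $\mathcal X$ and $Z$ to $\mathcal Z=[0,1]^p$. The law $P_Z$ of the covariate is arbitrary. Write $P_z$ for the law of $X$ given $Z=z$. A bounded kernel $g:\mathcal X^k\to\mathbb R$ defines a multilinear form on finite signed measures, and with it the conditional functional of Stute [13]:
$$G(\mu_1,\dots,\mu_k):=\int g\,d\mu_1\cdots d\mu_k,\qquad \theta_P(z_{1:k}):=G(P_{z_1},\dots,P_{z_k}),$$
where $z_{1:k}=(z_1,\dots,z_k)$. Given a link $\Lambda$ with inverse $\Gamma$ and functions $\psi=(\psi_1,\dots,\psi_r)^T$, Derumigny [5] studied the model
$$\theta_P=m_{\beta^*}\quad P_Z^{\otimes k}\text{-a.e.},\qquad m_\beta:=\Gamma(\psi^T\beta).\tag{1}$$
It belongs to the functional response models of Kowalski and Tu [9]. For $g=\operatorname{sgn}(x_2-x_1)$, it is the probabilistic index model of Thas et al. [15].

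We ask how accurately $\beta^*$ can be estimated from $n$ independent observations. The two-step estimator of [5] has a normal limit at a rate slower than $n^{-1/2}$. Estimating equations [4, 9, 15] reach that rate, but their variance depends on a weight function, or *instrument*. For $k=1$, Chamberlain [3] proved that no estimator improves on the best instrument, and Newey [12] showed how to estimate that instrument.

Two things change when $k\ge2$. First, an optimal instrument must solve an integral equation of the first kind, which may have no solution. Second, (1) is no longer a separate linear constraint on each $P_z$. It is a continuum of polynomial equations that tie all the conditional laws together. The range of their linearization is in general neither closed nor dense, so the implicit function theorem does not provide submodels. We show that this difficulty is real: the bound suggested by linearization can be wrong by an arbitrarily large factor. Our main result is that it is exactly right for a large class of kernels of every order.

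The estimator that attains the bound is simple. Let $\mathfrak I_{k,n}$ be the set of injections $\iota:\{1,\dots,k\}\to\{1,\dots,n\}$, and let $X_\iota,Z_\iota$ be the corresponding tuples of observations. Enumerate the monomials on $\mathcal Z^k$ as $M_1,M_2,\dots$. Let $\mathbf e$ be the vector of the first $d_n\ge r$ terms of the sequence $\psi_1,\dots,\psi_r,2^{-1}M_1,2^{-2}M_2,\dots$. Fix a compact convex parameter set $\mathcal B\subset\mathbb R^r$.

> **Algorithm 1: efficient estimation of $\beta^*$.**
>
> **Input:** the sample, the dimension $d_n$, and a number $\lambda_n>0$.
>
> 1. Let $\tilde\beta$ minimize over $\mathcal B$ the convex function
> $$\beta\mapsto\sum_{\iota}\Big(\int_0^{\psi(Z_\iota)^T\beta}\Gamma(u)\,du-g(X_\iota)\psi(Z_\iota)^T\beta\Big).$$
> 2. With $R_\iota:=\mathbf e(Z_\iota)\{g(X_\iota)-m_{\tilde\beta}(Z_\iota)\}$, compute
> $$\hat U:=\frac{\sum_\iota R_\iota}{|\mathfrak I_{k,n}|},\qquad \hat J:=\frac{\sum_\iota \mathbf e(Z_\iota)\nabla_\beta m_{\tilde\beta}(Z_\iota)^T}{|\mathfrak I_{k,n}|},\qquad \hat\xi_i:=\frac{n\sum_{\iota:\,i\in\operatorname{im}\iota}R_\iota}{|\mathfrak I_{k,n}|}.$$
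> 3. Set $\hat A:=n^{-1}\sum_i\hat\xi_i\hat\xi_i^T+\lambda_nI$ and $\hat V:=(\hat J^T\hat A^{-1}\hat J)^{-1}$, with $\hat V:=0$ if this inverse does not exist.
>
> **Output:** $\hat\beta:=\tilde\beta+\hat V\hat J^T\hat A^{-1}\hat U$ and $\hat V$.

This is the regularized method of moments of Carrasco and Florens [2], applied to U-statistics. The new point is its optimality among *all* estimators in Model (1).

The closest earlier work is by Vermeulen et al. [17]. For probabilistic index models, they describe the class of influence functions and construct a locally efficient estimator, whose efficiency relies on a working model. Liu et al. [10] discuss efficiency for pairwise responses in terms of the usual generalized estimating equations. We show in Section 4 that the weights of these equations need not attain the bound. The efficiency of U-statistics in an unrestricted model, reviewed in [6], is a different question, since no constraint has to be preserved there.

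Section 2 studies $\hat\beta$ for an arbitrary bounded kernel. Section 3 contains the lower bounds, including the main results, Theorems 5 and 6. Section 4 treats probabilistic index models. The proofs are given in the appendices.

## 2. Theoretical properties of the estimator $\hat\beta$

### 2.1. The smallest variance of an estimating equation

**Assumption 1.** The functions $g$ and $\psi$ are bounded and measurable. The function $\Gamma:\mathbb R\to\mathbb R$ has a positive, locally Lipschitz derivative.

Let $\mathcal M$ be the set of laws $P$ for which $\mathbb E[\psi\psi^T]$ is nonsingular and (1) holds with some $\beta^*=\beta(P)$ in the interior of $\mathcal B$. This parameter is unique. Fix $P\in\mathcal M$, and put
$$\dot m:=\nabla_\beta m_{\beta^*},\qquad \mathcal H:=\{h\in L^2(P):\mathbb E[h\mid Z]=0\}.$$
The linearization of $\theta_P$ is the bounded operator $D:\mathcal H\to L^2(P_Z^{\otimes k})$ given by
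$$Dh(z_{1:k}):=\mathbb E\Big[g(X_{1:k})\sum_{l=1}^kh(X_l,Z_l)\,\Big|\,Z_{1:k}=z_{1:k}\Big].$$
Its adjoint is
$$D^*a(x,z)=\sum_{l=1}^k\mathbb E\big[a(Z_{1:k})\{g(X_{1:k})-m_{\beta^*}(Z_{1:k})\}\mid (X_l,Z_l)=(x,z)\big].$$
Thus $D^*a$ is the Hájek projection of the U-statistic with kernel $a(g-m_{\beta^*})$. When $\mathbb E[a\dot m]=c$, it is the influence function of an estimator of $c^T\beta^*$ with instrument $a$.

**Proposition 1.** *Under Assumption 1, there is $\varphi\in\mathcal H^r$ such that the matrix $V=V(P):=\mathbb E[\varphi\varphi^T]$ satisfies, for every $c\in\mathbb R^r$,*
$$c^TVc=\inf_{a:\ \mathbb E[a\dot m]=c}\|D^*a\|_2^2=\max_{(h,\gamma):\ Dh=\dot m^T\gamma}\big\{2c^T\gamma-\|h\|_2^2\big\}.\tag{2}$$
*The maximum is attained at $(c^T\varphi,Vc)$. Along every minimizing sequence of instruments, $D^*a\to c^T\varphi$ in $L^2(P)$.*

The proof is in Appendix B.1. The matrix $V$ may be singular.

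### 2.2. Asymptotic properties of $\hat\beta$

Fix $c\in\mathbb R^r$ and a bounded, continuous, even loss $\ell\ge0$ that is nondecreasing on $\mathbb R_+$. Let $\|\cdot\|$ denote the total variation norm. For an estimator $T_n$ and a standard normal variable $\zeta$, define
$$\mathcal R_{n,\delta}(T_n):=\sup_{Q\in\mathcal M,\ \|Q-P\|\le\delta}\mathbb E_Q\,\ell\big(\sqrt n\{T_n-c^T\beta(Q)\}\big),\qquad \mathcal R^*:=\mathbb E\,\ell\big((c^TVc)^{1/2}\zeta\big).$$

**Theorem 2 (Asymptotic law and local risk).** *Suppose that Assumption 1 holds, $d_n\to\infty$, $\lambda_n\to0$ and $n\lambda_n^3\to\infty$. At every $P\in\mathcal M$,*
$$\sqrt n(\hat\beta-\beta^*)=\frac1{\sqrt n}\sum_{i=1}^n\varphi(X_i,Z_i)+o_P(1)\ \xrightarrow{D}\ \mathcal N(0,V),$$
*and $\hat V\to V$ in probability. Moreover,*
$$\lim_{\delta\downarrow0}\limsup_{n\to\infty}\mathcal R_{n,\delta}(c^T\hat\beta)\le\mathcal R^*.$$

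The proof is in Appendix B.2. No density, smoothness or working model is required, and $\lambda_n=n^{-1/4}$ is always an admissible choice.

## 3. Lower bounds for the estimation of $\beta^*$

### 3.1. Approximate submodels

For every kernel, $V$ is a lower bound if a very small violation of the model is allowed.

**Proposition 3.** *Under Assumption 1, let $v:=c^TVc>0$. There is a path $(Q_t)$ with $Q_0=P$ and covariate law $P_Z$, differentiable in quadratic mean at $0$ with information $v$, such that*
$$\mathbb E\big|\theta_{Q_t}-m_{\beta^*+tVc}\big|=O(t^2).$$

The proof is in Appendix C.1. Along this path the target is $c^T\beta^*+tv$, so its information bound is $v$. An estimator can therefore improve on $V$ only by being sensitive to specification errors of order $1/n$. The path need not lie in $\mathcal M$, however, so this does not settle the question for Model (1).

### 3.2. Universal kernels

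Let $\mathfrak S$ be a group of permutations of $\{1,\dots,k\}$, and let $\chi:\mathfrak S\to\{-1,1\}$ be a homomorphism. For a function $F$ of $k$ arguments, put
$$\mathsf SF(y_{1:k}):=|\mathfrak S|^{-1}\sum_{\pi\in\mathfrak S}\chi(\pi)F(y_{\pi(1)},\dots,y_{\pi(k)}).$$
The relation $\mathsf SF=F$ expresses symmetry or antisymmetry. It is no restriction when the group is trivial.

**Assumption 2.** The functions $\Gamma$ and $\psi$ are infinitely differentiable on $\mathbb R$ and $\mathbb R^{kp}$. Moreover, $\mathsf Sg=g$, and $\mathsf Sm_\beta=m_\beta$ for every $\beta$.

Products of nonsmooth bounded features of the individual covariates, such as indicators, are also covered. It suffices to append these features to $Z$.

**Assumption 3 (overlap).** The laws $P_z$ have densities with respect to a common $\sigma$-finite measure. There are a nonzero measure $\nu$ and constants $C_0\ge1,C_1,C_2,\dots$ such that, for $z,z'$ in a set of full $P_Z$-measure,
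$$P_z\ge\nu,\qquad \|(P_{z'}-C_0P_z)_+\|\le C_j|z-z'|^j\quad\text{for all }j\ge1.$$

This holds when the conditional densities are bounded above and away from zero, with no continuity in $z$. Section 4 verifies it for Gaussian and proportional hazards models.

The next condition says that a pure product of degree $k$ can always be added to $G$, without interacting with the measures already in use.

**Assumption 4 (universality).** There are $s_0,\kappa>0$ with the following property. For every $N\ge1$ and every space $W$ of finite signed measures of dimension at most $N$, there are a number $s\ge s_0N^{-\kappa}$ and signed measures $\sigma_1,\dots,\sigma_k$ of mass zero, with $|\sigma_l|\le\nu$, such that
$$G\Big(w_1+\sum_lu_{1l}\sigma_l,\dots,w_k+\sum_lu_{kl}\sigma_l\Big)=G(w_1,\dots,w_k)+\frac{s}{|\mathfrak S|}\sum_{\pi\in\mathfrak S}\chi(\pi)\prod_{l=1}^ku_{\pi(l),l}\tag{3}$$
for all $w_i\in W$ and $u_{il}\in\mathbb R$.

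The name is borrowed from a related property of tensors [1]. The assumption is unchanged if $\nu$ is multiplied by a positive constant.

**Proposition 4.** *In (i) and (ii), $k=2$ and $\mathsf T$ is the integral operator with kernel $g$ on $L^2(\nu)$.*

*(i) For antisymmetric $g$, with $\mathsf S$ the antisymmetrization, Assumption 4 holds if and only if the $j$-th singular value of $\mathsf T$ is bounded below by a positive constant times a power of $j$.*

*(ii) For symmetric $g$, with $\mathsf S$ the symmetrization, it holds if and only if the $j$-th positive eigenvalues of both $\mathsf T$ and $-\mathsf T$ satisfy such a bound.*

*(iii) If $\nu$ is Lebesgue measure on a cube, it holds for the Mann–Whitney kernel $\operatorname{sgn}(x_2-x_1)$ and for Kendall's kernel $\operatorname{sgn}(x_2^{(1)}-x_1^{(1)})\operatorname{sgn}(x_2^{(2)}-x_1^{(2)})$. For every $k\ge3$, it also holds, with trivial $\mathfrak S$, for the multivariate Spearman kernel*
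$$g(x_{1:k})=\prod_{l=2}^k\operatorname{sgn}\big(x_1^{(l)}-x_l^{(l)}\big),\qquad x=(x^{(2)},\dots,x^{(k)})\in\mathbb R^{k-1}.$$

The proof is in Appendix C.2.

### 3.3. Exact submodels and the efficiency bound

The next theorem turns every solution of the linearized equation into a parametric family that satisfies (1) exactly.

**Theorem 5 (Exact submodels).** *Let $P\in\mathcal M$ and suppose that Assumptions 1–4 hold. Let $h\in\mathcal H$ and $\gamma\in\mathbb R^r$ satisfy $Dh=\dot m^T\gamma$. For every $\delta>0$, there are $t_0>0$ and a path $(Q_t)_{|t|\le t_0}$ in $\mathcal M$ such that*
$$\|Q_t-P\|\le\delta,\qquad \beta(Q_t)=\beta^*+t\gamma.$$
*The path is differentiable in quadratic mean at $0$, with information at most $\|h\|_2^2+\delta$.*

The proof, in Appendix C.3, has two parts. We first move the conditional laws into a space of dimension $N$, at the cost of an error in (1) that is smaller than a high power of $1/N$. We then cancel this error exactly, using small perturbations that act only through their $k$-th order interaction. The idea of such corrections goes back to Nash's work on isometric embeddings [11].

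**Theorem 6 (Efficiency bound).** *Let $P\in\mathcal M$, suppose that Assumptions 1–4 hold, and choose $d_n,\lambda_n$ as in Theorem 2. Then*
$$\lim_{\delta\downarrow0}\liminf_{n\to\infty}\inf_{T_n}\mathcal R_{n,\delta}(T_n)=\lim_{\delta\downarrow0}\limsup_{n\to\infty}\mathcal R_{n,\delta}(c^T\hat\beta)=\mathcal R^*,$$
*where the infimum is over all estimators.*

The proof is in Appendix C.4. The order of the limits is that of Hájek [7]. It matters here, because the paths of Theorem 5 pass near $P$ and not necessarily through it. We do not assume that a regular submodel through $P$ exists.

### 3.4. Failure of the bound for a definite kernel

Gini's kernel $g=|x_1-x_2|$, one of the examples of [5], is negative definite on measures of mass zero. It therefore violates Assumption 4. The conclusion of Theorem 6 fails with it.

**Proposition 7.** *Take Gini's kernel on $\mathcal X=[0,2]$, $p=1$, $\mathcal B=[-3,3]^3$ and*
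$$m_\beta(z,z')=\beta_1(1-z)(1-z')+\beta_2(z+z'-2zz')+\beta_3zz'.$$
*There are an absolute constant $C$ and estimators $T_n$ of $\beta_1$ with the following property. For every $\varepsilon\in(0,1/4)$, some $P\in\mathcal M$ satisfies Assumptions 1–3 and*
$$V_{11}(P)\ge\frac1{C\varepsilon},\qquad \lim_{\delta\downarrow0}\limsup_{n\to\infty}\mathcal R_{n,\delta}(T_n)\le C$$
*for every loss with $\ell(x)\le x^2$.*

The proof is in Appendix C.5. Here a quadratic equation forces infinitely many linear relations between the conditional laws, and linearization misses most of them. We do not determine the exact minimax constant for definite kernels.

## 4. Applications and examples

Consider the probabilistic index model, with $g=\operatorname{sgn}(x_2-x_1)$ and $\psi=z_2-z_1$. We evaluate $V$ at a law of the form
$$T(X)=U+\epsilon,\qquad U:=Z^T\beta^*,\tag{4}$$
where $T$ is strictly increasing and $\epsilon$ is independent of $Z$, with density $f$. Then (1) holds with the odd function $\Gamma$ defined by $\Gamma'(u)=2\int f(x)f(x-u)\,dx$. The statistician assumes only (1), not (4).

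Let $\Sigma:=\operatorname{Var}(Z)$ be nonsingular, and let $I_f$ be the Fisher information of $f$ for location. Call the family *complete* if every bounded function $R$ with $\int R(x)f(x-u)\,dx=0$ on the support of $U$ vanishes almost everywhere.

**Theorem 8 (Information in pairwise comparisons).** *Let Assumption 1 hold and let $P\in\mathcal M$ satisfy (4).*

*(i) Suppose that $I_f<\infty$ and that the family is complete. If $\mathbb E[c^T\Sigma^{-1}Z\mid U]$ is constant, then*
$$c^TVc=\frac{c^T\Sigma^{-1}c}{I_f}.$$

*(ii) Suppose that $\epsilon$ is standard exponential, $Z$ has a positive density on $[0,1]^p$, and $\beta^*\ne0$. Then $c^TVc=0$ whenever $c^T\beta^*=0$.*

The proof is in Appendix D. The variance in (i) is the Cramér–Rao bound when $T$ is known and $f$ is known up to location. The condition on $c$ holds in two common situations:

- $Z$ is elliptically distributed and $c^T\beta^*=0$. This covers the asymptotic variances of all ratios of coefficients.
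- $c^T\beta$ is the coefficient of a randomized treatment, and its true value is zero.

Gaussian errors give the probit link. The density $f(x)=\exp(x-e^x)$ gives the proportional hazards model and the logit link $\Gamma(u)=\tanh(u/2)$. Both location families are exponential families, so they are complete whenever the support of $U$ is infinite.

Both also satisfy Assumption 3, with $C_0=2$ and, on the scale of $T(X)$, with $\nu$ a small multiple of Lebesgue measure on $[0,1]$. Indeed, the log-likelihood ratio of $P_{z'}$ to $P_z$ is at most $C|z-z'|(1+|x|+e^x)$. The last factor has uniformly bounded moments of every order, so Markov's inequality applies. Theorem 6 therefore holds at these laws.

For example, take a randomized trial with proportional hazards, no treatment effect, and one continuous prognostic covariate. For the logit link, the usual instrument $\dot m/\operatorname{Var}(g\mid Z_1,Z_2)$ is proportional to $z_2-z_1$. As the prognostic effect tends to zero, the asymptotic variance of the corresponding estimator tends to Wilcoxon's value
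$$\frac{\Sigma^{-1}}{12(\int f^2)^2}=\frac43\,\Sigma^{-1}.$$
For every nonzero prognostic effect, the treatment coordinate of $\hat\beta$ has asymptotic variance $(\Sigma^{-1})_{11}$. It is as precise as the parametric maximum likelihood estimator, and it stays valid throughout the probabilistic index model.

In (ii), $\Gamma'(u)=e^{-|u|}$, so Assumption 1 holds. By Theorem 2, $\hat\beta_i/\hat\beta_j-\beta_i^*/\beta_j^*=o_P(n^{-1/2})$ whenever $\beta_j^*\ne0$.

## Appendix A. Notations and recalled results

For vectors and matrices, $|\cdot|$ is the Euclidean or Frobenius norm. For $h\in\mathcal H$, put
$$H_z:=h(\cdot,z)P_z,\qquad \|h\|_z:=\|h(\cdot,z)\|_{L^2(P_z)}.$$
For a family of signed measures $\mu=(\mu_z)$, put $\Theta[\mu](z_{1:k}):=G(\mu_{z_1},\dots,\mu_{z_k})$. With $P$ and $H$ standing for the families $(P_z)$ and $(H_z)$, we have $\theta_P=\Theta[P]$ and $Dh=\partial_t\Theta[P+tH]|_{t=0}$.

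We use two classical facts.

*Hoeffding's decomposition* [8]. Consider a U-statistic of order $k$ whose kernel takes values in a Euclidean space and has norm at most $B$. Its mean squared deviation from its expectation is at most $C_kB^2/n$. After its Hájek projection is also subtracted, the bound is $C_kB^2/n^2$. These bounds follow by summing the scalar variance bounds over coordinates, so they do not depend on the dimension.

*The local asymptotic minimax theorem* [7], [16, Theorem 8.11]. If $(Q_t)$ is differentiable in quadratic mean at $0$ with information $I>0$, then, for all reals $a,b$ and all estimators $T_n$,
$$\sup_{L>0}\liminf_n\sup_{|t|\le L/\sqrt n}\mathbb E_{Q_t}\ell\big(\sqrt n(T_n-a-bt)\big)\ge\mathbb E\,\ell(bI^{-1/2}\zeta).\tag{5}$$

## Appendix B. Proofs for the estimator $\hat\beta$

### B.1. Proof of Proposition 1

The matrix $\mathbb E[\dot m\dot m^T]$ is nonsingular. Set $a_c:=\dot m^T\mathbb E[\dot m\dot m^T]^{-1}c$, and let $\mathcal H_0$ be the closure of $\{D^*a:\mathbb E[a\dot m]=0\}$. The projection of $D^*a_c$ on $\mathcal H_0^\perp$ is linear in $c$. Call it $c^T\varphi$.

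The closure of $\{D^*a:\mathbb E[a\dot m]=c\}$ is $c^T\varphi+\mathcal H_0$. Pythagoras' theorem gives the first equality in (2) and the convergence of minimizing sequences.

If $Dh=\dot m^T\gamma$ and $\mathbb E[a\dot m]=c$, then $\langle D^*a,h\rangle=c^T\gamma$. Passing to the limit gives
$$\langle c^T\varphi,h\rangle=c^T\gamma\quad\text{for all }c.\tag{6}$$
Hence $2c^T\gamma-\|h\|_2^2\le c^TVc$.

Finally, $D(c^T\varphi)$ is orthogonal to every $a$ that is orthogonal to the coordinates of $\dot m$. It therefore equals $\dot m^T\gamma$ for some $\gamma$, and (6) gives $\gamma=Vc$. This pair attains the bound. $\square$

### B.2. Proof of Theorem 2

Choose $\delta_0>0$ so that the smallest eigenvalue of $\mathbb E_Q[\psi\psi^T]$ is bounded away from zero for $\|Q-P\|\le\delta_0$. We work under an arbitrary sequence $Q_n\in\mathcal M$ in this ball, which gives uniformity. Write $\beta=\beta(Q_n)$ and $\lambda=\lambda_n$. At $Q_n$, define
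$$\xi:=D^*\mathbf e,\qquad J:=\mathbb E[\mathbf e\,\dot m^T],\qquad A:=\mathbb E[\xi\xi^T]+\lambda I.$$
The norms $|\mathbf e|$ and $|\xi|$ are bounded uniformly in $d_n$. The first $r$ rows of $J$ form the matrix $\mathbb E[\Gamma'(\psi^T\beta)\psi\psi^T]$. The smallest singular value of $J$ is therefore bounded away from zero.

*The empirical quantities.* With probability tending to one, the pilot criterion divided by $|\mathfrak I_{k,n}|$ is uniformly strongly convex on $\mathcal B$. Its gradient at $\beta$ is a centered bounded U-statistic. Thus $|\tilde\beta-\beta|=O_P(n^{-1/2})$.

Replacing $\tilde\beta$ by $\beta$ changes $\hat J$ and each $\hat\xi_i$ by $O(|\tilde\beta-\beta|)$. After this replacement, and given observation $i$, $\hat\xi_i$ is a sum of $k$ U-statistics with total mean $\xi(X_i,Z_i)$. Hoeffding's decomposition now gives
$$\varepsilon_n:=|\hat J-J|+|\hat A-A|=O_P(n^{-1/2}).$$
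Combined with a Taylor expansion of $m_\beta$, it also gives
$$\hat U=\bar\xi-\hat J(\tilde\beta-\beta)+O_P(n^{-1}),\qquad \bar\xi:=n^{-1}\sum_i\xi(X_i,Z_i).\tag{7}$$

*Stability of the weights.* Let $w$ minimize $w^TAw$ subject to $J^Tw=c$. Then $Aw=J\mu$, with $\mu=(J^TA^{-1}J)^{-1}c$. Since $A$ has bounded operator norm, $|\mu|\le C$. Hence $w^TAw=c^T\mu\le C$ and $|w|\le C\lambda^{-1/2}$. The empirical versions $\hat w,\hat\mu$ obey the same bounds with probability tending to one.

For $\Delta:=\hat w-w$, we obtain
$$A\Delta=J(\hat\mu-\mu)+O(\varepsilon_n\lambda^{-1/2}),\qquad J^T\Delta=O(\varepsilon_n\lambda^{-1/2}).$$
Consequently
$$\lambda|\Delta|^2\le\Delta^TA\Delta\le C\varepsilon_n\lambda^{-1/2}(1+|\Delta|).$$
Since $n\lambda^3\to\infty$, both $|\Delta|$ and $\Delta^TA\Delta$ are $o_P(1)$. By (7) and the identity $c^T\hat\beta=c^T\tilde\beta+\hat w^T\hat U$,
$$\sqrt n\,c^T(\hat\beta-\beta)=\sqrt n\,w^T\bar\xi+o_P(1),\qquad c^T\hat Vc=\hat w^T\hat A\hat w=w^TAw+o_P(1).\tag{8}$$

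*The limiting variance.* Fix $\varepsilon>0$. Polynomials are dense in $L^2(P_Z^{\otimes k})$, and $D^*$ is bounded. Some finite combination $a$ of the dictionary therefore satisfies $\mathbb E_P[a\dot m]=c$ and $\|D^*a\|_2^2\le c^TVc+\varepsilon$ at $P$. Here the constraint is made exact by a small change in the coefficients of $\psi$.

Strong convexity of the population pilot criterion gives $|\beta(Q)-\beta(P)|\le C\|Q-P\|$. Thus $J$ and $\mathbb E[\xi\xi^T]$ are continuous in total variation, uniformly in $d_n$. Adjust the coefficients of $\psi$ once more, and compare $w$ with the resulting vector. If $\|Q_n-P\|\le\delta$ with $\delta$ small enough, we get
$$\limsup_nw^TAw\le c^TV(P)c+2\varepsilon.\tag{9}$$

For $Q_n=P$, this shows that $w^T\mathbf e$ is a minimizing sequence in (2), and that $w^TAw\to c^TVc$. Proposition 1 and (8) give the expansion of $\hat\beta$ and the consistency of $\hat V$.

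For general $Q_n$, we have $|w^T\xi|\le C\lambda^{-1/2}=o(\sqrt n)$. By Lindeberg's theorem, all subsequential limit laws of $\sqrt n\,w^T\bar\xi$ are centered Gaussian, with variance bounded by (9). Letting $\varepsilon\downarrow0$ gives the risk bound. $\square$

## Appendix C. Proofs of the lower bounds

### C.1. Proof of Proposition 3

Take $h=c^T\varphi$, and define
$$\frac{dQ_t}{dP}(x,z):=\frac{(1+th(x,z)/2)^2}{1+t^2\|h\|_z^2/4}.$$
This preserves $P_Z$. The quotient $(\sqrt{dQ_t/dP}-1)/t$ converges pointwise to $h/2$ and is dominated by $(|h|+\|h\|_z)/2$. The path is thus differentiable in quadratic mean, with information $\|h\|_2^2=v$.

Expanding the square and using $1+t^2\|h\|_z^2/4\ge|t|\|h\|_z$, we get
$$\|Q_{t,z}-P_z-tH_z\|\le t^2\|h\|_z^2,\qquad \|Q_{t,z}-P_z\|\le\min(2,3|t|\|h\|_z).$$
By multilinearity, $|\theta_{Q_t}-\theta_P-tDh|\le Ct^2\sum_l\|h\|_{z_l}^2$. Since $Dh=\dot m^TVc$, the result follows. $\square$

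### C.2. Proof of Proposition 4

Given $W$, call $u\in L^2(\nu)$ *admissible* if $\int u\,d\nu=0$ and $G(w,u\nu)=0$ for all $w\in W$. These are at most $N+1$ linear conditions.

Suppose that $F$ is a finite-dimensional invariant subspace of $\mathsf T$ on which $\|\mathsf Tu\|_2\ge s_*\|u\|_2$. Writing $u=\mathsf T(\mathsf T^{-1}u)$ and using the boundedness of $g$, we get
$$\|u\|_\infty\le C\|u\|_2/s_*\qquad(u\in F).\tag{10}$$

*(i)* The compact skew-adjoint operator $\mathsf T$ splits into its null space and invariant planes. Let $F$ be the sum of the first $N+2$ planes, and let $s_*$ be the smallest singular value on $F$. Since $\dim F>2(N+1)$, there is a unit vector $b\in F$ such that $b$ and $\mathsf Tb$ are both admissible.

Put $a:=\mathsf Tb/\|\mathsf Tb\|_2$. Then $G(a\nu,b\nu)\ge s_*$, while $G(a\nu,a\nu)=G(b\nu,b\nu)=0$. Normalizing $a$ and $b$ by (10) gives (3), with $s\ge s_*^3/C$.

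*(ii)* Choose a nonzero admissible $u_+$ in the span of the first $N+2$ eigenfunctions with positive eigenvalue. Choose $u_-$ likewise for the negative eigenvalues. Let $s_*$ be the smallest absolute value of the eigenvalues involved.

Scale these functions so that $G(u_\pm\nu,u_\pm\nu)=\pm s_*$. Their norms are then at most one, and $G(u_+\nu,u_-\nu)=0$. The functions $a:=u_++u_-$ and $b:=u_+-u_-$ satisfy
$$G(a\nu,a\nu)=G(b\nu,b\nu)=0,\qquad G(a\nu,b\nu)=2s_*.$$
We conclude as in (i).

For the converse in (i), take $W$ spanned by the first $j$ planes. The densities of $\sigma_1,\sigma_2$ are orthogonal to these planes, so the next singular value is at least $s/(2\nu(\mathcal X))$. For the converse in (ii), take $W$ spanned by the first $j$ eigenfunctions of each sign, and use $G(\sigma_1\pm\sigma_2,\sigma_1\pm\sigma_2)=\pm s$.

*(iii)* By rescaling, we may use the unit cube. The Mann–Whitney operator has eigenfunctions $e^{\pm i\pi(2j-1)x}$, with eigenvalues of modulus $2/\{\pi(2j-1)\}$. These are purely imaginary and come in conjugate pairs, and (i) applies. Kendall's operator is the tensor square of this one. Its eigenvalues are the products of two such moduli, with both signs, so (ii) applies.

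For Spearman's kernel, put $Ra(y):=\int\operatorname{sgn}(y-x)\,a(dx)$ and $\omega(a,b):=\int Ra\,db$. Write $\mu^{(l)}$ for the marginal of $\mu$ in coordinate $l$. Then
$$G(\mu_1,\dots,\mu_k)=\int\prod_{l=2}^kR\mu_l^{(l)}(x^{(l)})\,\mu_1(dx).$$
For $l=2,\dots,k$ in turn, the Mann–Whitney case provides measures $a_l,b_l$ of mass zero, dominated by Lebesgue measure and $\omega$-orthogonal to a space $W_l$. This space contains the marginals $w^{(l)}$, $w\in W$, and further measures specified below.

Let $\sigma_1:=\bigotimes_{l\ge2}b_l$. For $l\ge2$, let $\sigma_l$ be the product of $a_l$ in coordinate $l$ and Lebesgue measure on $[0,1]$ in the other coordinates.

Expand the left side of (3). Since $k\ge3$, we have $\sigma_{l'}^{(l)}=0$ for $l'\ne l$. So in a nonzero term, argument $l\ge2$ is either $\sigma_l$ or an element of $W$. There are three cases for the first argument.

- If it is $\sigma_1$, the term is $\prod_l\omega(\mu_l^{(l)},b_l)$. This vanishes unless $\mu_l=\sigma_l$ for every $l$.
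- If it is $\sigma_l$ with $l\ge2$, the term contains the factor $\omega(\mu_l^{(l)},a_l)$, which is zero.
- If it belongs to $W$ and some other argument does not, let $l$ be the largest index with $\mu_l=\sigma_l$. The term equals $\omega(a_l,\mu)$, for a measure $\mu$ built from elements of $W$ and from the $a_{l'}$ with $l'<l$. These measures span a space of dimension at most $(N+1)^{k-1}$. We include it in $W_l$, so the term vanishes.

Hence (3) holds with $s=\prod_l\omega(a_l,b_l)$, which is bounded below by a positive constant times a power of $N$. $\square$

### C.3. Proof of Theorem 5

Fix a small $\varepsilon>0$. Set $q:=\kappa+2k$, and fix an integer
$$\alpha>p(kq+\kappa).$$
We will use a mesh size $\tau$ that tends to zero after these choices. Constants $C$ may depend on $\varepsilon$, but not on $\tau$. Write $m_t:=m_{\beta^*+t\gamma}$ and $m':=\dot m^T\gamma$.

**Step 1: a compact set of covariates.** The maps $z\mapsto P_z$ and $z\mapsto H_z$ are measurable, with values in a separable $L^1$ space. By Lusin's theorem, there is a compact set $\mathcal Z_0$ with $P_Z(\mathcal Z_0)\ge1-\varepsilon$ on which these maps and $z\mapsto\|h\|_z$ are continuous. We may also require that the inequalities of Assumption 3 hold on $\mathcal Z_0$, and that $H_z$ has mass zero there.

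Replace $\mathcal Z_0$ by the support of the restriction of $P_Z$ to it. By continuity, the identities
$$\Theta[P]=m_0,\qquad \partial_t\Theta[P+tH]\big|_{t=0}=m'\tag{11}$$
then hold at every point of $\mathcal Z_0^k$. Put
$$M:=\max_{z\in\mathcal Z_0}\|h\|_z,\qquad \eta:=\frac{\varepsilon}{(2C_0+1)(M+1)}.$$

**Step 2: an accurate and almost positive interpolation.** Partition $\mathcal Z$ into cubes of side $\tau$, and consider the intersection of $\mathcal Z_0$ with one cube. The polynomials of degree less than $\alpha$, restricted to this set, form a space of bounded dimension.

Choose nodes $y_i$ in the set at which the absolute determinant of a basis of this space is at least half of its supremum. By Cramer's rule, the corresponding Lagrange functions satisfy $|L_i|\le2$. They also satisfy $\sum_iL_i=1$.

Using the values of the $L_i$, split the set into at most $C$ Borel pieces, on each of which $\sum_i|L_i(z)-L_i(z')|\le\eta$. Pick one point in each piece, and let $y(z)$ be the point picked in the piece containing $z$. Define
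$$Kb(z):=b(y(z))+\sum_i\epsilon_i(z)\,b(y_i),\qquad \epsilon_i(z):=L_i(z)-L_i(y(z)).\tag{12}$$
Then $\sum_i\epsilon_i=0$ and $\sum_i|\epsilon_i|\le\eta$. The operator $K$ has norm at most $2$ for the supremum norm, and it reproduces polynomials of degree less than $\alpha$. Taylor's formula gives
$$\sup_{\mathcal Z_0}|b-Kb|\le C\tau^\alpha\|b\|_{C^\alpha}.\tag{13}$$

Formula (12) also applies to the families $P$ and $H$. Listing its terms over all pieces, we can write
$$KP_z=\sum_{j=1}^Nb_j(z)\mu_j,\qquad KH_z=\sum_{j=1}^Nb_j(z)\mu_j',\qquad N\le C\tau^{-p},\tag{14}$$
with $|b_j|\le1$ and $\|\mu_j\|,\|\mu_j'\|\le C$. By multilinearity and (11),
$$\Theta[KP]=K^{\otimes k}m_0,\qquad \partial_t\Theta[KP+tKH]\big|_{t=0}=K^{\otimes k}m'.\tag{15}$$

**Step 3: bounded likelihood ratios.** Let $y,y'\in\mathcal Z_0$ lie in the same cube. Let $B$ be the set where the density of $P_{y'}$ exceeds $2C_0$ times that of $P_y$. Assumption 3 and the Cauchy–Schwarz inequality give
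$$P_{y'}(B)\le2\|(P_{y'}-C_0P_y)_+\|\le C\tau^{2\alpha},\qquad |H_{y'}|(B)\le C\tau^\alpha.$$

For $\mu\in\{P_{y'},H_{y'}\}$, replace $\mu$ by $\mathbb 1_{B^c}\mu+\mu(B)P_y$. This preserves its mass and changes it by at most $C\tau^\alpha$ in total variation. The modified $P_{y'}$ has density at most $2C_0+1$ with respect to $P_y$. The density of the modified $H_{y'}$ has $L^2(P_y)$-norm at most $(2C_0+1)M$. Replace this last density by a bounded centered function within $L^2(P_y)$-distance $\tau^\alpha$ of it.

Make these replacements in every term of (12), with $y=y(z)$. We obtain families $\tilde P$ and $\tilde H$, of masses one and zero. They have the form (14), with the same functions $b_j$ and with each measure changed by at most $C\tau^\alpha$. Moreover,
$$\Big|\frac{d\tilde P_z}{dP_{y(z)}}-1\Big|\le\varepsilon,\qquad \Big\|\frac{d\tilde H_z}{dP_{y(z)}}\Big\|_{L^2(P_{y(z)})}\le\|h\|_{y(z)}+\varepsilon+2\tau^\alpha.\tag{16}$$
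The second density is bounded uniformly in $z$. Choose $0<t_0\le\tau^\alpha$ so that $t_0$ times this bound is at most $\varepsilon$.

**Step 4: expansion of the error.** Put $E_t:=m_t-\Theta[\tilde P+t\tilde H]$. We claim that, on $\mathcal Z_0^k$ and for $|t|\le t_0$,
$$E_t=\sum_{j\ge1}u_j(t)\,b_{j1}\otimes\dots\otimes b_{jk},\qquad |u_j(t)|+|u_j'(t)|\le A_j:=C\tau^\alpha N^{kq}j^{-q}.\tag{17}$$
Here the functions $b_{jl}$ are bounded by one and do not depend on $t$, and the $u_j$ are continuously differentiable.

To prove this, split $E_t$ into three parts:
$$\big(m_t-m_0-tm'\big)+(I-K^{\otimes k})(m_0+tm')+\big(K^{\otimes k}(m_0+tm')-\Theta[\tilde P+t\tilde H]\big).$$
Multiply $m_t$ by a smooth compactly supported cutoff equal to one on $\mathcal Z^k$. Expand the result in products of sines and cosines, ordered by frequency. The $j$-th product has frequencies $O(j)$. Its coefficient, and the first two $t$-derivatives of that coefficient, decrease faster than every power of $j$.

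- In the first part, the coefficients and their derivatives are at most $Ct_0j^{-q}$.
- For the second part, write $I-K^{\otimes k}$ as a telescoping sum of $k$ tensor products, each containing one factor $I-K$. Applying (13) to each Fourier term gives coefficients and derivatives at most $C\tau^\alpha j^{-q}$.
- By (14) and (15), the third part is a sum of $N^k$ products of the $b_j$. Their coefficients are polynomials in $t$. By Step 3, the constant and linear coefficients of these polynomials are $O(\tau^\alpha)$, and the others are $O(1)$. The polynomials and their derivatives are therefore $O(\tau^\alpha)$ for $|t|\le t_0$.

Interleaving these finitely many series proves (17).

**Step 5: exact cancellation.** All the measures $\tilde P_z$ and $\tilde H_z$ belong to one space $W$ of dimension at most $2N$. Apply Assumption 4 repeatedly, adding the new measures to $W$ each time. This produces blocks $(\sigma_{j1},\dots,\sigma_{jk})$, $j\ge1$, whose constants in (3) satisfy $s_j\ge(Nj)^{-\kappa}/C$.

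Set $\rho_j:=(A_j/s_j)^{1/k}$. By the choice of $q$ and $\alpha$,
$$\sum_j\rho_j\le C\big(\tau^\alpha N^{kq+\kappa}\big)^{1/k}\sum_jj^{-2}\longrightarrow0\qquad(\tau\to0).$$
Take $\tau$ so small that $k\sum_j\rho_j\le\varepsilon$. For $z\in\mathcal Z_0$ and $|t|\le t_0$, define
$$Q_{t,z}:=\tilde P_z+t\tilde H_z+\sum_{j\ge1}\rho_j\Big(\frac{u_j(t)}{A_j}b_{j1}(z)\sigma_{j1}+\sum_{l=2}^kb_{jl}(z)\sigma_{jl}\Big).\tag{18}$$

The series has mass zero. Both the series and its $t$-derivative are bounded in absolute value by $\varepsilon\nu\le\varepsilon P_{y(z)}$. By (16) and the choice of $t_0$, $Q_{t,z}$ is a probability measure whose density with respect to $P_{y(z)}$ lies in $[1-3\varepsilon,1+3\varepsilon]$.

Apply (3) to a partial sum of (18), removing the blocks one at a time and starting from the last. Then pass to the limit in total variation. Since $s_j\rho_j^k=A_j$, we obtain
$$\Theta[Q_t]=\Theta[\tilde P+t\tilde H]+\sum_ju_j(t)\,\mathsf S(b_{j1}\otimes\dots\otimes b_{jk})=\Theta[\tilde P+t\tilde H]+\mathsf SE_t.$$
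Assumption 2 gives $\mathsf SE_t=E_t$. Hence $\Theta[Q_t]=m_t$ everywhere on $\mathcal Z_0^k$.

**Step 6: distance and information.** Let $Q_t$ be the joint law with covariate distribution $P_Z(\cdot\mid\mathcal Z_0)$ and conditional laws (18). For small $\varepsilon$ and $t_0$, the matrix $\mathbb E_{Q_t}[\psi\psi^T]$ is nonsingular and $\beta^*+t\gamma$ is interior to $\mathcal B$. Thus $Q_t\in\mathcal M$, with the required parameter.

By uniform continuity, we may take $\tau$ so small that, on $\mathcal Z_0$,
$$\|P_{y(z)}-P_z\|\le\varepsilon,\qquad \|h\|_{y(z)}+2\tau^\alpha\le\|h\|_z+\varepsilon.$$
Then $\|Q_t-P\|\le6\varepsilon$.

The density of $Q_t$ with respect to $P_{y(z)}(dx)P_Z(dz\mid\mathcal Z_0)$ is bounded away from zero. It is continuously differentiable in $t$, with a bounded derivative. The path is therefore differentiable in quadratic mean. By (16) and (18), its information is at most
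$$\frac{\mathbb E_P\big(\|h\|_Z+3\varepsilon\big)^2}{(1-\varepsilon)(1-3\varepsilon)}.$$
This tends to $\|h\|_2^2$ as $\varepsilon\downarrow0$, so a small enough $\varepsilon$ completes the proof. $\square$

### C.4. Proof of Theorem 6

The upper bound is in Theorem 2. The lower bound is trivial if $v:=c^TVc=0$.

If $v>0$, apply Theorem 5 to $(h,\gamma)=(c^T\varphi,Vc)$. Then $c^T\beta(Q_t)=c^T\beta^*+tv$, and the information $I$ of the path is at most $v+\delta$. Also $I>0$, because a zero score would force $\partial_t\theta_{Q_t}|_{t=0}=\dot m^T\gamma$ to vanish, whereas $\gamma\neq0$. By (5), every sequence of estimators satisfies
$$\liminf_n\mathcal R_{n,\delta}(T_n)\ge\mathbb E\,\ell\big(v(v+\delta)^{-1/2}\zeta\big).$$
Let $\delta\downarrow0$. $\square$

### C.5. Proof of Proposition 7

Let $U_0$ and $U_1$ be the uniform laws on $[0,1]$ and $[1,2]$. Let $Z$ take the values $0,1/2,1$ with probabilities $\varepsilon,1-2\varepsilon,\varepsilon$. Define
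$$P_z:=w(z)U_0+(1-w(z))U_1,\qquad w(z):=1-\varepsilon-(1-2\varepsilon)z.$$
Then $P\in\mathcal M$, and Assumptions 1–3 hold.

*The value of $V_{11}$.* Let $H_0$ have density proportional to $(x-1/2)^2-1/12$ on $[0,1]$. Let $H_1$ have density proportional to $3/2-x$ on $[1,2]$, and put $H_{1/2}:=0$. Direct integration shows that $G(H_0,U_1)=G(H_1,U_1)=0$, and that we can normalize so that $G(H_0,U_0)=1=-G(H_1,U_0)$.

Thus $G(H_z,P_{z'})=(1-2z)w(z')$. The corresponding function $h$ satisfies $\|h\|_2^2\le C\varepsilon$ and $Dh=\dot m^T\gamma$, with $\gamma_1=2(1-\varepsilon)$. By (6) and the Cauchy–Schwarz inequality,
$$V_{11}\ge\gamma_1^2/\|h\|_2^2\ge1/(C\varepsilon).$$

*A better estimator.* Let $Q\in\mathcal M$ satisfy $\|Q-P\|\le\varepsilon^2$, and write $Q_z$ for its conditional laws. Put $\Delta:=Q_0+Q_1-2Q_{1/2}$. Since $m_\beta$ is affine in each argument, $G(\Delta,\Delta)=0$. The classical identity $G(\Delta,\Delta)=-2\int\Delta([0,x])^2dx$, valid for measures of mass zero (see [14]), forces $\Delta=0$.

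Let $\hat Q_z$ be the empirical law of the $n_z$ responses with $Z_i=z$, and let it be zero if $n_z=0$. Define
$$\hat\mu:=\mathbb 1_{[0,1]}(2\hat Q_{1/2}-\hat Q_1)+\mathbb 1_{(1,2]}\hat Q_0,\qquad T_n:=G(\hat\mu,\hat\mu).$$
Given the covariates, and when the three counts are positive, $\hat\mu-Q_0$ is a sum of independent centered random measures. The sum of their expected squared norms is at most
$$C\Big(\frac1{n_{1/2}}+\frac{Q_1([0,1])}{n_1}+\frac{Q_0((1,2])}{n_0}\Big).$$
Both conditional probabilities in this expression are at most $3\varepsilon$. With probability tending to one, uniformly in $Q$, we have $n_0,n_1\ge n\varepsilon/2$ and $n_{1/2}\ge n/4$. The expression is then at most $C/n$, with $C$ absolute.

On this event,
$$T_n-\beta_1(Q)=2G(Q_0,\hat\mu-Q_0)+G(\hat\mu-Q_0,\hat\mu-Q_0).$$
The first term is conditionally centered, with variance at most $C/n$. Separating diagonal and off-diagonal terms shows that the second has conditional absolute mean at most $C/n$. Since $\ell$ is bounded and $\ell(x)\le x^2$, the risk bound follows. $\square$

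## Appendix D. Proof of Theorem 8

The kernel is invariant under $T$, so we take $T$ to be the identity. Write $u=z^T\beta^*$ and $u'=z'^T\beta^*$. If an atomless signed measure $\mu$ has mass zero and distribution function $S$, then
$$G(\mu,P_{z'})=2\int S(x)f(x-u')\,dx.\tag{19}$$
The equation $Dh=\dot m^T\gamma$ reads
$$G(H_z,P_{z'})-G(H_{z'},P_z)=\gamma^T(z'-z)\,\Gamma'(u'-u).\tag{20}$$

Let $(h,\gamma)$ solve (20). Let $Z$ and $Z''$ be conditionally independent and identically distributed given $U$. Subtract (20) at $(z'',z')$ from (20) at $(z,z')$. The terms containing $H_{z'}$ cancel, because $P_z=P_{z''}$.

Let $S$ be the distribution function of $H_z-H_{z''}$. By (19), for almost every $(z,z'')$,
$$\int\big\{S(x)+\gamma^T(z-z'')f(x-u)\big\}f(x-u')\,dx=0\tag{21}$$
for almost every value $u'$ of $U$. In both parts of the theorem $f$ is bounded, so the function in braces is bounded. The integral is then continuous in $u'$, and (21) holds on the whole support of $U$.

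*(i)* By completeness, the function in braces vanishes. Differentiating gives
$$h(x,z)-h(x,z'')=-\gamma^T(z-z'')\,\frac{f'}f(x-u).$$
Put $\Sigma_0:=\mathbb E\operatorname{Var}(Z\mid U)$. Since $X$ and $Z$ are independent given $U$,
$$\|h\|_2^2\ge\mathbb E\operatorname{Var}(h\mid X,U)=\tfrac12I_f\,\mathbb E\{\gamma^T(Z-Z'')\}^2=I_f\,\gamma^T\Sigma_0\gamma.$$
The condition on $c$ implies that $\gamma_0:=\Sigma^{-1}c$ satisfies $\Sigma_0\gamma_0=\Sigma\gamma_0=c$. By (2),
$$c^TVc\le\sup_\gamma\{2c^T\gamma-I_f\gamma^T\Sigma_0\gamma\}=c^T\Sigma^{-1}c/I_f.$$

Conversely, (19) shows that $h(x,z)=-\gamma^T(z-\mathbb EZ)(f'/f)(x-u)$ solves (20) for every $\gamma$. Its squared norm is $I_f\gamma^T\Sigma\gamma$. Taking $\gamma=\gamma_0/I_f$ in (2) gives the reverse inequality.

*(ii)* The support of $U$ is an interval, and $U$ is almost surely in its interior. Let $R$ be the function in braces in (21). That identity states that $\int_{u'}^\infty R(x)e^{-x}dx=0$ for all $u'$ in the interval. Hence $R=0$ almost everywhere on it.

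Now $S$ is continuous, whereas $f(\cdot-u)$ jumps at $u$. It follows that $\gamma^T(Z-Z'')=0$ almost surely. Since $Z$ has a positive density, $\gamma$ is a multiple of $\beta^*$.

Apply this to the solution $(c^T\varphi,Vc)$ given by Proposition 1. Then $Vc$ is a multiple of $\beta^*$, so $c^TVc=0$ whenever $c^T\beta^*=0$. $\square$
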